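\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\title{Incompressible Strong Branching Trees in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression shrinks a branch-and-bound (BB) tree by substituting a leaf or a single general disjunction for a whole subtree. Mu\~noz, Paat and Xavier, who introduced it, showed with a hand-picked tree in growing dimension that it can end far from the smallest tree. We ask: \emph{can this happen in fixed dimension, to the tree built by always choosing the general disjunction with the best dual bound?} We give pure integer programs with three variables and seven constraints on which this rule meets no ties, builds a tree of size exponential in the encoding length, and leaves nothing to compress, although $7$ nodes suffice. With $k+2$ variables, the same failure occurs when both the rule and the compression may use arbitrary trees with $k$ branchings, although $4k+3$ nodes suffice. For bounded programs with two integer variables and a nonzero integral objective, we prove that the worst-case size of the tree is $\Theta(\log\log\Gamma)$, where $\Gamma$ is the additive gap to be closed.
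\end{abstract}

\section{Introduction}

We study pure integer programs
\begin{equation}\label{eq:IP}
z^*:=\min\{c^\top x:\ x\in\cP\cap\Z^n\},
\end{equation}
in which $\cP\subseteq\R^n$ is a nonempty rational polytope and $c\in\Z^n\setminus\{0\}$. A {\bf branch-and-bound (BB) tree} bounds $z^*$ from below by dividing $\cP$ recursively with disjunctions $(\pi^\top x\le\pi_0)\lor(\pi^\top x\ge\pi_0+1)$, where $\pi$ and $\pi_0$ are integral. These are called \emph{general disjunctions}, and \emph{variable disjunctions} when $\pi$ is one of the unit vectors $e^1,\dots,e^n$.

There are two natural local methods for making such a tree small. The first works from the root down: {\bf strong branching} chooses at each node the disjunction that yields the best bound. The second, proposed by Mu\~noz, Paat and Xavier~\cite{MPX}, works on a finished tree: {\bf compression} exchanges a subtree for a leaf or for a single disjunction whenever the bound survives the exchange. With general disjunctions, each method needs to solve an NP-hard problem at a node~\cite{MR10,MPX}, and practical versions search only some of the directions.

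We ask what the two methods could achieve together if this search were exact and free. Fixed dimension gives a clear benchmark. There, the flatness argument behind Lenstra's algorithm~\cite{Lenstra} yields a tree whose size is bounded by a constant, whatever the data~\cite[Theorem~2.8]{BCDJ}. We show that exact strong branching followed by exact compression misses this benchmark narrowly in dimension two, and exponentially in dimension three.

\medskip
\noindent{\bf Related work.}
The closest result is~\cite[Theorem~2]{MPX}. It gives a polytope in $\R^{n+1}$ and a tree with at least $2^{n+1}-1$ nodes, of which every compression keeps at least $(2^n-1)/n$, while another tree has $7$ nodes. The objective there is zero, and the large tree is lifted from a polytope that is hard for all BB trees~\cite{DT,DDM}. No argument that starts from such a polytope gives an unbounded gap in fixed dimension. The same paper shows that a strong branching tree gains nothing from new disjunctions whose directions were already available to the rule~\cite[Proposition~1]{MPX}. It does not determine how large such a tree can be.

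Mahajan and Ralphs~\cite{MR09} implemented strong branching over general disjunctions, and Glankwamdee and Linderoth~\cite{GL} tested deeper lookahead with variable disjunctions. The worst-case analyses that we know concern variable disjunctions in growing dimension. Dey, Dubey, Molinaro and Shah~\cite{DDMS} bound strong branching trees for vertex cover in terms of the additive integrality gap, and give other instances on which the rule needs exponentially many nodes where linearly many suffice. Cheng and Basu~\cite{CB} show that tie-breaking and small errors in the scores can change the size exponentially. Our lower bounds do not rest on an unfavorable choice among tied disjunctions.

In fixed dimension, Basu, Conforti, Di Summa and Jiang compare BB trees with cutting plane proofs. They give three-dimensional instances on which cuts from variable disjunctions need exponentially many steps~\cite[Theorem~2.9]{BCDJ}, and a polynomial split cut algorithm in the plane~\cite{BCDJplane}. Their lower bound holds because the allowed cuts admit no short proof. In our instances a short proof is available, and the rule passes over it at every step.

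\medskip
\noindent{\bf Contributions.}
Section~\ref{sec:defs} defines the rule, together with versions of branching and compression that optimize over all trees with at most $k$ branchings. In Theorem~\ref{th:main} we construct, for all $k,N\ge1$, an infeasible program in dimension $k+2$ whose only large number is one right-hand side $N$. The rule builds a unique tree with $2N+1$ nodes, and no compression step applies to it. Yet $4k+3$ nodes prove the same bound. For $k=1$ this strengthens~\cite[Theorem~2]{MPX} in three ways: the dimension is three, the tree is the one chosen by exact strong branching, and not a single node can be removed. The dimension has to grow with $k$, because constant-size trees exist in each fixed dimension.

Theorem~\ref{th:plane} settles the plane for $k=1$. Every strong branching tree has $O(\log\log(\Gamma+4))$ nodes, where $\Gamma$ is the gap defined in~\eqref{eq:gap}. This order is attained by incompressible trees on instances that have a $5$-node tree. Three is therefore the least dimension in which an exponential failure is possible. Corollary~\ref{cor:binary} carries both constructions over to $0/1$ programs. In particular, with only eight binary variables the rule can be arbitrarily worse than complete enumeration.

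\section{Strong branching and compression}\label{sec:defs}

For a polytope $\cQ$, let $\val(\cQ):=\min\{c^\top x:x\in\cQ\}$, with $\val(\emptyset)=\infty$. We put $z^*=\infty$ if~\eqref{eq:IP} is infeasible. The {\bf gap} of~\eqref{eq:IP} is
\begin{equation}\label{eq:gap}
\Gamma:=\min\Big\{z^*,\ \max_{x\in\cP}c^\top x\Big\}-\val(\cP).
\end{equation}
For a feasible program this is the additive integrality gap. Logarithms are to base~$2$.

Each node $v$ of a BB tree $T$ carries a polytope $\cQ(v)$, and its \emph{value} is $\val(\cQ(v))$. A non-leaf node, or {\bf branching}, also carries a disjunction, and its two children carry the intersections of $\cQ(v)$ with the two sides. The {\bf split} of the disjunction is the open set $S=\{x:\pi_0<\pi^\top x<\pi_0+1\}$, and its {\bf score} at $v$ is $\val(\cQ(v)\setminus S)$, the smaller of the values of the two children. We identify disjunctions with the same split. The {\bf dual bound} of $T$ is the least value of a leaf. The size $|T|$ counts nodes, so a tree with $b$ branchings has size $2b+1$.

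\begin{definition}\label{def:rule}
A {\bf strong branching tree} for~\eqref{eq:IP} has root $\cP$ and is built as follows. Nodes of value at least $z^*$ are leaves. Every other node is divided by a general disjunction of maximum score.

A {\bf $k$-lookahead tree} has the same rule for leaves. At every other node $v$, it considers the BB trees with root $\cQ(v)$ and between $1$ and $k$ branchings. Among those with the largest dual bound it takes a smallest one, and applies the root disjunction of that tree.
\end{definition}

Strong branching is thus the case $k=1$. It is the rule of~\cite[Section~3]{MPX} with all of $\Z^n$ allowed, with disjunctions compared by their scores at the selected leaf, and run until the dual bound reaches $z^*$. A disjunction of maximum score always exists. Indeed, if some split has score $t>\val(\cQ(v))$, then every split at least as good contains $\{x\in\cQ(v):c^\top x<t\}$. This set has nonempty interior in the rational affine hull of $\cQ(v)$, so these splits have only finitely many traces on that hull.

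\begin{definition}
A {\bf $k$-compression step} exchanges the subtree at some node for a smaller BB tree with the same root and at most $k$ branchings, without lowering the dual bound of the whole tree. A tree that admits no such step is {\bf $k$-incompressible}.
\end{definition}

The $1$-compression steps are exactly the drop and replace steps of~\cite{MPX} with all directions allowed, and we write \emph{incompressible} for $1$-incompressible. The first part of the next proposition is essentially~\cite[Proposition~1]{MPX}.

\begin{proposition}\label{prop:basic}
Let $T$ be a strong branching tree.
\begin{enumerate}
\item If $T$ is finite, then it is incompressible.
\item If the score at every branching exceeds the value of that node, then $T$ has depth at most $2\Gamma+4$.
\end{enumerate}
\end{proposition}

\begin{proof}
The dual bound of a finite $T$ is at least $z^*$. Turning a branching into a leaf creates a leaf of value below $z^*$. Exchanging the subtree at $v$ for one disjunction saves nodes only if $v$ has a non-leaf child, and then every score at $v$ is below $z^*$. This proves the first part.

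For the second, let $t_0<t_1<\cdots$ be the values of the branchings on a path from the root. They lie in $[t_0,t_0+\Gamma]$. If $\lfloor t_{i+1}\rfloor=\lfloor t_i\rfloor$, then $t_{i+1}\notin\Z$, and the disjunction with $\pi=c$ and $\pi_0=\lfloor t_i\rfloor$ shows that $t_{i+2}\ge\lfloor t_i\rfloor+1$. So each of the at most $\Gamma+2$ possible integer parts occurs at most twice.
\end{proof}

As an example, let $N\ge2$ be an integer, and minimize $x_1+x_2+x_3$ subject to
\begin{equation}\label{eq:example}
\begin{aligned}
6x_1-2x_2-4x_3&\ge1,\\
-4x_1+6x_2-2x_3&\ge-3,\\
-2x_1-4x_2+6x_3&\ge-5,
\end{aligned}
\qquad\qquad x\ge0,\qquad x_1+x_2+x_3\le N.
\end{equation}
The linear optimum is $(\frac16,0,0)$. The disjunction $(x_1\le0)\lor(x_1\ge1)$ has one empty child and one child of value $\frac76$. Any split of score greater than $1$ contains the linear optimum and the three points
\[
(\tfrac12,0,0),\qquad(\tfrac12,\tfrac12,0),\qquad(\tfrac12,0,\tfrac12).
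\]
At these half-integral points $\pi^\top x$ must equal $\pi_0+\frac12$. Hence $\pi_2=\pi_3=0$, and the linear optimum then forces $|\pi_1|=1$. So the rule has to branch on $x_1$. In the variables $(x_2,x_3,x_1-1)$, the nonempty child is~\eqref{eq:example} with $N-1$ in place of $N$. The rule therefore raises the three lower bounds in turn, $N$ times in all, much like a slowly converging bound propagation~\cite{BKNV}. We will see that three branchings on differences of variables prove infeasibility.

\section{Lower bounds in dimension three and higher}\label{sec:main}

The example is the first member of a family that defeats any fixed amount of lookahead.

\begin{theorem}\label{th:main}
Let $k,N\ge1$ be integers, $n=k+2$ and $c=\one$. There is a polytope $\cP_N\subseteq\R^n$ without integer points, defined by $\one^\top x\le N$ and $3n$ inequalities with integer data of absolute value at most $6$, and a BB tree $T$ with root $\cP_N$, such that the following hold.
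\begin{enumerate}
\item For each $1\le k'\le k$, the tree $T$ is the unique $k'$-lookahead tree. It has $2N+1$ nodes, depth $N$ and dual bound $\infty$, and it uses only variable disjunctions.
\item $T$ is $k$-incompressible.
\item Some BB tree with root $\cP_N$ and $4k+3$ nodes has dual bound $\infty$. All of its directions have the form $e^i-e^j$.
\end{enumerate}
\end{theorem}

For fixed $k$ the encoding length is $O(\log N)$, so $|T|$ is exponential in it. Also $\Gamma\le N$, so the depth bound of Proposition~\ref{prop:basic} is tight, up to an asymptotic factor of $2$, in every dimension $n\ge3$.

To define $\cP_N$, consider the affine functions
\[
\lambda_0:=1+x_n-x_1,\qquad \lambda_i:=x_i-x_{i+1}\quad(1\le i<n),\qquad \mu_i:=3-3\lambda_i-\lambda_{i-1}.
\]
Subscripts of $\lambda$ and $\mu$ are read modulo $n$. Note that $\sum_i\lambda_i=1$. For $N\ge0$ let
\[
\cP_N:=\big\{x\in\R^n:\ x\ge0,\ \ \one^\top x\le N,\ \ \lambda_i\ge-\tfrac12\text{ and }\mu_i\ge\tfrac12\text{ for all }i\big\}.
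\]
For $n=3$, the constraints $\mu_i\ge\frac12$ confine $\lambda$ to the triangle whose vertices are the cyclic shifts of $(1,\frac12,-\frac12)$. The constraints $\lambda_i\ge-\frac12$ are then redundant, and we recover~\eqref{eq:example}.

Since $\mu_0=3x_1-x_{n-1}-2x_n$, every point of $\cP_N$ has $x_1\ge\frac16$. Thus $\cP_0=\emptyset$. For $N\ge1$ we have $\frac16e^1\in\cP_N$, so $\val(\cP_N)=\frac16$. The affine unimodular map
\[
\sigma(x):=(x_2,\dots,x_n,x_1-1)
\]
satisfies $\lambda_i(\sigma(x))=\lambda_{i+1}(x)$. It therefore maps $\cP_N\cap\{x_1\ge1\}$ onto $\cP_{N-1}$. It also lowers the objective by one and maps splits to splits. Branching on $(x_1\le0)\lor(x_1\ge1)$ thus creates an empty child and a copy of $\cP_{N-1}$. Doing this $j\le N$ times, always in the newest copy, gives a tree that we call the {\bf $j$-chain}. Its dual bound is $j+\frac16$ if $j<N$, and $\infty$ if $j=N$.

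We will show that no other tree with at most $j\le k$ branchings does as well. The witnesses are the integer points $p^a:=e^1+\dots+e^a$, with $p^0=0$. The first part of the next lemma makes them a hiding set in the sense of Kaibel and Weltge~\cite{KW}. This is a known way of counting the leaves of a BB tree; see the discussion in~\cite{GP}. The second part will let us identify the disjunctions as well.

\begin{lemma}\label{lem:points}
Let $1\le j\le k$, and let $a,b\in\{0,\dots,j\}$ be distinct.
\begin{enumerate}
\item The point $(1-\theta)p^a+\theta p^b$ lies in $\cP_j$ for all $\theta\in[\frac14,\frac34]$.
\item For $\ell\in\{1,\dots,n\}\setminus\{a+1\}$, the point $\frac12(p^a+e^\ell+p^b)$ lies in $\cP_j$, except when $\ell=a=b+1$. In that case it equals $p^a$.
\end{enumerate}
\end{lemma}

\begin{proof}
All these points are nonnegative. Their coordinate sums are at most $j$, because $a,b\le j$ and $a+b+1\le2j$. At $p^a$ we have $\lambda_a=1$ and all other $\lambda_i$ vanish. Hence $\mu_a=0$, $\mu_{a+1}=2$, and all other $\mu_i$ equal $3$. It follows that $\mu_i(p^a)+\mu_i(p^b)\ge2$, and that this sum is at least $3$ unless $\{a,b\}=\{i-1,i\}$ modulo $n$. The first part follows, as both summands are nonnegative.

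Adding $e^\ell$ to a point raises $\lambda_\ell$ by one and lowers $\lambda_{\ell-1}$ by one. It changes $\mu_{\ell-1},\mu_\ell,\mu_{\ell+1}$ by $+3,-2,-1$, and leaves the other functions unchanged. So the point in the second part satisfies $\lambda_i\ge-\frac12$ for all $i$. It satisfies $\mu_i\ge\frac12$ for all $i$ unless $\{a,b\}=\{\ell-1,\ell\}$ modulo $n$. As $\ell\ne a+1$, this exception requires $a\equiv\ell$ and $b=\ell-1$. Since $b\le n-2$, it means that $\ell=a=b+1$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $0\le j\le\min\{k,N\}$. The $j$-chain is the only BB tree with root $\cP_N$, at most $j$ branchings, and dual bound greater than $j$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$ and take such a tree. It suffices to show that its root disjunction is $(x_1\le0)\lor(x_1\ge1)$. For then $\sigma$ turns the subtree on the side $x_1\ge1$ into a tree for $\cP_{N-1}$ with dual bound greater than $j-1$. By induction this is the $(j-1)$-chain, and it uses up all remaining branchings.

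Send an arbitrary point of $\R^n$ down the tree, using only the disjunctions. It either reaches a leaf, or is \emph{stopped} at a node whose split contains it. Integer points are never stopped, and the points that reach a given node form a convex set. As the dual bound exceeds $j$, every point of $\cP_j$ is stopped.

By the first part of Lemma~\ref{lem:points}, the points $p^0,\dots,p^j$ reach distinct leaves. There are at most $j+1$ leaves, so each is reached by exactly one of these points. Moreover,
\begin{equation}\label{eq:sameleaf}
p^a+e^\ell\text{ reaches the same leaf as }p^a\qquad\text{whenever }\ell\ne a+1.
\end{equation}
Otherwise it would reach the leaf of some $p^b$ with $b\ne a$, and so would $\frac12(p^a+e^\ell+p^b)$. Both cases in the second part of Lemma~\ref{lem:points} exclude this.

For a node $v$, let $A(v)$ be the nonempty set of those $a$ for which $p^a$ reaches $v$. We claim that \emph{the split at each branching $v$ is $\{0<x_{a+1}<1\}$ for some $a\in A(v)$ with $a<\max A(v)$.} We prove this from the leaves upward.

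Name the children $u,w$ of $v$ so that $a:=\max A(u)<\max A(w)$. Write the disjunction at $v$ so that $u$ is the side $\pi^\top x\le\pi_0$. Let $b$ be the least element of $A(w)$ greater than $a$. The claim holds below $v$, so every split there has the form $\{0<x_i<1\}$. In the subtree at $u$ we have $i\le a$. In the subtree at $w$ we have $i-1\in A(w)$, and hence $i\le a$ or $i>b$.

The points $\frac34p^a+\frac14p^b$ and $\frac14p^a+\frac34p^b$ lie in $\cP_j$ and reach $v$. Their fractional coordinates have indices in $\{a+1,\dots,b\}$, so they cannot be stopped below $v$. They therefore lie in the split at $v$, which gives $\pi^\top(p^b-p^a)<2$. Since $p^a$ reaches $u$ and $p^b$ reaches $w$, we obtain
\begin{equation}\label{eq:tight}
\pi^\top p^a=\pi_0\qquad\text{and}\qquad\pi^\top p^b=\pi_0+1.
\end{equation}

Now let $\ell\ne a+1$. By~\eqref{eq:sameleaf} and~\eqref{eq:tight}, $\pi_\ell\le0$. The point $y:=\frac12(p^a+e^\ell+p^b)$ reaches $v$, and it lies in $\cP_j$ because $b>a$. If $\pi_\ell\le-1$, then $\pi^\top y=\pi_0+\frac12(1+\pi_\ell)\le\pi_0$, so $y$ reaches $u$. But $y_i\ge1$ for all $i\le a$, so $y$ is never stopped, a contradiction. Hence $\pi_\ell=0$ for all $\ell\ne a+1$. Then~\eqref{eq:tight} gives $\pi=e^{a+1}$ and $\pi_0=0$, which proves the claim.

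In particular, the split at the root is $\{0<x_\ell<1\}$ for some $\ell$. It separates $p^0$ from $p^0+e^\ell$, so $\ell=1$ by~\eqref{eq:sameleaf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T$ be the $N$-chain. Its leaves are empty, so $\cP_N$ has no integer point. Its branchings are copies of $\cP_m$ for $1\le m\le N$, and the subtree at the copy of $\cP_m$ is an $m$-chain.

Consider the $k'$-lookahead rule at $\cP_m$, and put $j:=\min\{k',m\}$. By Lemma~\ref{lem:chain}, the $j$-chain has a strictly larger dual bound than every other tree with at most $j$ branchings. If $j<k'$, its dual bound is $\infty$, so no larger tree is preferred to it. The rule therefore selects the $j$-chain. This proves part~1.

A $k$-compression step at the copy of $\cP_m$ needs a tree with dual bound $\infty$ and $j$ branchings, for some $j\le\min\{k,m-1\}$. By Lemma~\ref{lem:chain} that tree is the $j$-chain, whose dual bound is finite. This proves part~2.

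For part~3, branch successively on $(\lambda_i\le0)\lor(\lambda_i\ge1)$ for $i=1,\dots,n-2$, always continuing on the side $\lambda_i\le0$. On the side $\lambda_i\ge1$, the constraints $\mu_i\ge\frac12$ and $\lambda_{i-1}\ge-\frac12$ force $\lambda_{i-1}=-\frac12$. One branching on $\lambda_{i-1}$ gives two empty children there. At the remaining node we have $\lambda_1,\dots,\lambda_{n-2}\le0$, and so
\[
\lambda_0+\lambda_{n-1}\ge1\qquad\text{and}\qquad\lambda_0+\lambda_{n-1}+\lambda_{n-2}\ge1.
\]
The first inequality and $3\lambda_0+\lambda_{n-1}\le\frac52$ give $\lambda_0\le\frac34$. The second inequality and $3(\lambda_{n-1}+\lambda_{n-2})\le3\lambda_{n-1}+\lambda_{n-2}\le\frac52$ give $\lambda_0\ge\frac16$. One branching on $\lambda_0$ completes the tree. It has $2(n-2)+1=2k+1$ branchings, and hence $4k+3$ nodes.
\end{proof}

The theorem bears on the question in~\cite[Section~7]{MPX} of compressing a tree built from a direction set $\cD$ by directions in the Minkowski sum $\cD+\cD$. For $\cD=\{\pm e^1,\dots,\pm e^n\}$, our tree $T$ is also the one built by strong branching over $\cD$. Directions in $\cD+\cD$ give a tree of constant size, and still they cannot remove one node from $T$.

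\section{Tight bounds in the plane}\label{sec:plane}

With two variables the rule still fails to build trees of bounded size, but the growth is very slow.

\begin{theorem}\label{th:plane}
Let $n=2$.
\begin{enumerate}
\item Every strong branching tree for~\eqref{eq:IP} has $O(\log\log(\Gamma+4))$ nodes, with an absolute constant.
\item There are infeasible instances with arbitrarily large $\Gamma$ and $\cP\subseteq[-1,1]^2$ on which every strong branching tree is incompressible and has depth at least $\log\log\Gamma-4$, while a tree with $5$ nodes and only variable disjunctions has dual bound~$\infty$.
\end{enumerate}
\end{theorem}

Both parts hold however ties between scores are broken. We use standard facts on continued fractions and Dirichlet's approximation theorem~\cite{Khinchin}.

\subsection{The upper bound}

We first note that in the plane \emph{every branching has a score greater than its value}. The optimal face at a branching is a point or a segment without integer points, so it lies on a line $g^\top x=h$ with $g\in\Z^2$ primitive. If $h\notin\Z$, the whole line lies in a split. Otherwise a unimodular change of coordinates makes the line $x_2=0$, and the face lies in a split with direction $e^1$. In both cases the score of that split exceeds the value, by compactness. Proposition~\ref{prop:basic} now shows that strong branching trees in the plane are finite and incompressible.

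The next lemma says that only a few objective values can obstruct a split.

\begin{lemma}\label{lem:cover}
Let $\alpha$ be rational with reduced denominator $q$, let $G\ge1$, and let $I$ be a closed interval of length at most $\min\{1,G/q\}$. There is a set $E\subseteq\R$ of size $O(\log\log(G+3))$ such that, for every interval $[t,s]\subseteq I\setminus E$, some split contains
\[
\Pi(t,s):=\{x\in\R^2:\ t\le x_1+\alpha x_2\le s,\ |x_2|\le3\}.
\]
\end{lemma}

\begin{proof}
Let $p_i/q_i$, for $0\le i\le m$, be the convergents of $\alpha$. Then $1=q_0\le q_1\le\dots\le q_m=q$ and $q_{i+1}\ge q_i+q_{i-1}$. Put $q_{m+1}:=\infty$ and $X_i:=q_iq_{i+1}$, so that $|\alpha-p_i/q_i|\le1/X_i$. An \emph{$i$-interval} is an interval
\[
[\,h/q_i-3/X_i,\ h/q_i+3/X_i\,],\qquad h\in\Z.
\]
The $m$-intervals are single points. For $|x_2|\le3$, the numbers $x_1+\alpha x_2$ and $(q_ix_1+p_ix_2)/q_i$ differ by at most $3/X_i$. So if $[t,s]$ misses all $i$-intervals, then $q_ix_1+p_ix_2$ takes no integer value on $\Pi(t,s)$, and $\Pi(t,s)$ lies in a split. Note also that an interval of length $L$ meets at most
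\begin{equation}\label{eq:count}
(L+6/X_i)\,q_i+1
\end{equation}
of the $i$-intervals.

We choose indices $i_0<i_1<\dots<i_f=m$. Let $i_0$ be the largest index with $q_{i_0}\le\max\{1,q/G\}$. The successor $i'$ of an index $i<m$ is the largest index with $13q_{i'}\le X_i$ if $q_i\ge13$, and is $i+1$ otherwise. In both cases $i'\ge i+1$. Let $Y_g$ be the set of points of $I$ that lie in an $i_0$-interval, in an $i_1$-interval, and so on up to an $i_g$-interval.

By~\eqref{eq:count}, $I$ meets at most $8$ of the $i_0$-intervals. An $i$-interval meets at most $12q_{i'}/X_i+1$ of the $i'$-intervals. This bound is less than $2$ if $q_i\ge13$, and at most $13$ otherwise. At most six indices have $q_i<13$. Hence each $Y_g$ is a union of at most $8\cdot13^6$ closed intervals. Let $E$ consist of the endpoints of $I$ and of all these intervals.

Let $[t,s]\subseteq I\setminus E$. Each $Y_g$ contains $[t,s]$ or is disjoint from it, and $Y_f\subseteq E$ is disjoint from it. For the first $g$ with $Y_g\cap[t,s]=\emptyset$, the interval $[t,s]$ misses all $i_g$-intervals. So $E$ has the required property.

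It remains to bound $f$, and we may assume $f>12$. If $12\le i<m$, then $q_i\ge233$ and $X_i\ge13^4$. The successor of $i$ satisfies $q_{i'}\ge q_{i+1}\ge X_i^{1/2}$ and $q_{i'+1}>X_i/13$, so $X_{i'}\ge X_i^{5/4}$. Put $X:=X_{i_{12}}$. Then $X\ge2$ and $X\ge q_{i_0+1}>q/G$, which gives
\[
X^{(5/4)^{f-13}}\le X_{i_{f-1}}\le q^2<G^2X^2.
\]
Thus $(5/4)^{f-13}\le2+2\log G$, and $f=O(\log\log(G+3))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}, part 1]
The convex set $K:=\{x\in\cP:c^\top x<z^*\}$ contains no integer point, and we may assume that it is nonempty. Hurkens~\cite{Hurkens} proved that a planar convex body without interior integer points has width at most $1+2/\sqrt3$ in some nonzero integer direction. If $K$ is not two-dimensional, it lies on a rational line. So after a unimodular change of coordinates, $x_2$ varies by less than $3$ on $K$. We call the nonempty sets $K\cap\{x_2=h\}$, $h\in\Z$, the \emph{chords}. There are at most three of them.

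For a node $v$, let $t_v$ be its value. For a branching $v$, let $s_v>t_v$ be its score. Call a branching \emph{hard} if $s_v<z^*$. The parent of every branching other than the root is hard, so it suffices to count hard nodes. For hard $v$, put
\[
F_v:=\{x\in\cQ(v):\ c^\top x\le s_v\}\subseteq K.
\]
No split contains $F_v$, since such a split would have a score greater than $s_v$. In particular $F_v$ meets a chord. Fix one such chord and call it $J(v)$.

\smallskip
\emph{Obstructing values.} For each chord $J$ there is a set $E_J$ of size $O(\log\log(\Gamma+4))$ such that
\begin{equation}\label{eq:obstruct}
\text{if $v$ is hard and }[t_v,s_v]\subseteq c^\top J,\text{ then }[t_v,s_v]\cap E_J\ne\emptyset.
\end{equation}
Here $c^\top J$ is the interval of objective values on $J$. If $c_1=0$, this interval is a point, and we take $E_J=\emptyset$. Otherwise, an integer translation and possibly a reflection give $J\subseteq(0,1)\times\{0\}$, $c_1>0$ and $K\subseteq\{|x_2|\le3\}$. Apply Lemma~\ref{lem:cover} with $\alpha=c_2/c_1$, $G=\Gamma+1$, and $I$ the closure of $(c^\top J)/c_1$. Put $E_J:=c_1E$. Since $F_v\subseteq\Pi(t_v/c_1,s_v/c_1)$ and $F_v$ lies in no split, \eqref{eq:obstruct} follows.

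\smallskip
\emph{Ranks.} Give a chord $J$ \emph{weight} $0$ at a node $v$ if $J\cap\cQ(v)$ is empty. Give it weight $1$ if this set is nonempty and all its points have objective value $t_v$, and weight $2$ otherwise. Since $s_v>t_v$, a chord of weight at most $1$ at a branching has weight $0$ at both children. So weights never increase down the tree. The \emph{rank} of $v$ is the sum of the weights, and is at most $6$.

We claim that a hard node $v$ has at most one child of the same rank. Let $J=J(v)$, which has positive weight at $v$. We show that its weight drops at some child. This is clear if the weight is $1$, so suppose that it is $2$. If the objective is constant on $J$, its value there is at most $s_v$, and $J$ has weight at most $1$ at both children.

Otherwise, let $y$ be the point of $J\cap F_v$ with the least objective value. It is an endpoint of the segment $J\cap\cQ(v)$. The split at $v$ contains $\{x\in\cQ(v):c^\top x<s_v\}$, whose closure is $F_v$, so $\pi_0\le\pi^\top y\le\pi_0+1$. If $\pi^\top x$ is constant on the segment, then one child misses $J$. If $\pi^\top x$ increases as $x$ moves away from $y$, then the child $\pi^\top x\le\pi_0$ contains no point of $J$ other than $y$. If it decreases, the same holds for the other child. As $c^\top y\le s_v$, the weight of $J$ at that child is at most $1$. This proves the claim.

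\smallskip
\emph{Counting.} By the claim, the hard nodes of rank $r$ form disjoint maximal downward paths. Let $h_r$ be the number of these nodes and $b_r$ the number of paths. A path starts at the root or at a child of a hard node of larger rank, so
\begin{equation}\label{eq:paths}
b_r\le1+2\sum_{r'>r}h_{r'}.
\end{equation}
Among the first nodes of these $b_r$ paths, none is an ancestor of another, since all nodes in between would be hard and of rank $r$. Their polytopes are therefore pairwise disjoint.

Fix one of the paths, with first node $u$, and fix a chord $J$. Consider the nodes $v$ on the path with $J(v)=J$. Their intervals $[t_v,s_v]$ have positive length, occur in increasing order, and overlap at most in endpoints. Each of them meets the interval $W_{u,J}:=c^\top(J\cap\cQ(u))$. So all but the first and the last lie inside $W_{u,J}$. By~\eqref{eq:obstruct}, there are at most $2+2|E_J\cap W_{u,J}|$ such nodes.

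If $E_J\ne\emptyset$, then the objective is injective on $J$, and the sets $W_{u,J}$ of the $b_r$ paths are pairwise disjoint. Summing over paths and chords gives
\[
h_r\le6b_r+2\sum_J|E_J|.
\]
Together with~\eqref{eq:paths}, this yields $h_r=O(\log\log(\Gamma+4))$ for $r=6,5,\dots,1$ in turn.
\end{proof}

\subsection{The lower bound}

The instance is a parallelogram with one side very close to the origin. Each best split is thin and almost parallel to that side, and it leaves behind a slightly smaller instance of the same kind.

\begin{proof}[Proof of Theorem~\ref{th:plane}, part 2]
Let $p<q$ be large consecutive Fibonacci numbers. Put $\alpha:=p/q$, $\varphi(x):=x_1+\alpha x_2$ and $c:=(q,p)$, so that $c^\top x=q\varphi(x)$. Define
\[
R_t:=\{x\in\R^2:\ t\le\varphi(x)\le\tfrac12,\ |x_2|\le\tfrac12\}\qquad\text{and}\qquad\cP:=R_{1/q}\subseteq[-1,1]^2.
\]
No point of $\cP$ has $x_2\ge1$, and the points with $x_2\le0$ have $0<x_1<1$. This gives the $5$-node tree. So the instance is infeasible and $\Gamma=q/2-1$.

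We need the estimate
\begin{equation}\label{eq:bad}
|h-g\alpha|\ge\frac1{4g}\qquad\text{for all integers $g,h$ with }1\le g\le q/4.
\end{equation}
Let $\theta:=(\sqrt5-1)/2$. The product $(h-g\theta)(h-g\theta+g\sqrt5)=h^2+gh-g^2$ is a nonzero integer, which forces $|h-g\theta|\ge1/(3g)$. Since $g|\alpha-\theta|\le g/q^2\le1/(16g)$, estimate~\eqref{eq:bad} follows.

Say that a node $v$ has \emph{level} $t$ if $R_{2t}\subseteq\cQ(v)\subseteq R_t$. The root has level $1/q$. We claim that a node $v$ of level $t\in[1/q,2^{-10}]$ has a child of some level $t'\in[t,4\sqrt t\,]$.

By Dirichlet's theorem there are integers $g,h$ with $1\le g\le1/(16t)$ and $|h-g\alpha|<16t$. By~\eqref{eq:bad}, $g>1/(64t)\ge16$. At the points of $R_t$ with $\varphi<8t$, the function $gx_1+hx_2=g\varphi+(h-g\alpha)x_2$ lies between $gt-8t>0$ and $8gt+8t<1$. So some split has score at least $8qt$ at $v$. The split $\{\pi_0<\pi^\top x<\pi_0+1\}$ chosen at $v$ must therefore contain
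\[
B:=\{x:\ 2t\le\varphi(x)<8t,\ |x_2|\le\tfrac12\}\subseteq\cQ(v).
\]

We may assume $\pi_1\ge0$. Write $\pi^\top x=\pi_1\varphi+\varepsilon x_2$, where $\varepsilon:=\pi_2-\pi_1\alpha$. The function $\pi^\top x$ takes no integer value on $B\cap\{x_2=0\}$. Hence $\pi_1\ge1$, and the interval $[2\pi_1t,8\pi_1t)$ contains no integer. Its length is then at most $1$, so $2\pi_1t\le\frac13$. It follows that $\pi_0=0$ and $8\pi_1t\le1$. The points of $B$ with $\varphi=2t$ now give $|\varepsilon|<4\pi_1t$. As $\pi_1\le q/8$, estimate~\eqref{eq:bad} yields $1/\pi_1<4\sqrt t$.

On $\cP$, the functions $\varphi$ and $\pi^\top x/\pi_1$ differ by at most $2t$. So the child $\pi^\top x\ge1$ is contained in $R_{t'}$ and contains $R_{t'+4t}$, where $t':=1/\pi_1-2t$. Since $6t\le t'<4\sqrt t$, this child has level $t'$, as claimed.

Starting at the root, we obtain nodes of levels $t_i\le16\,(16q)^{-2^{-i}}$. This is at most $2^{-10}$ whenever $0\le i\le\log\log q-4$. All these nodes are nonempty, so they are branchings. The depth is therefore at least $\log\log q-4\ge\log\log\Gamma-4$. Incompressibility was noted at the start of the upper bound.
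\end{proof}

Another question in~\cite[Section~7]{MPX} asks how compressibility relates to the strength of split cuts at the root. In this instance the three Chv\'atal--Gomory cuts $x_2\le0$, $x_2\ge0$ and $x_1\le0$ already make the root empty. So even an empty split closure does not imply that any compression is possible.

\section{Lower bounds for binary programs}\label{sec:binary}

Neither construction depends on having general integer variables.

\begin{corollary}\label{cor:binary}
There are infeasible $0/1$ programs with the following properties.
\begin{enumerate}
\item For each $r\ge2$, there is one with $6r$ variables, seven constraints besides the variable bounds, and $O(r)$-bit data, whose strong branching tree is unique, incompressible and of size $2^{r+1}-3$. A tree with $7$ nodes has the same dual bound.
\item For each $N$, there is one with eight variables on which every strong branching tree is incompressible and has more than $N$ nodes. A tree with $5$ nodes has the same dual bound.
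\end{enumerate}
\end{corollary}

The proof uses a redundant binary expansion. It rests on the observation, also used in~\cite[Theorems~1 and~2]{MPX}, that a split containing two points with an integer difference has a direction orthogonal to that difference.

\begin{proof}
Let $\cP\subseteq[0,2^r-2]^n$ have no integer points, and suppose that every branching in every strong branching tree for $\cP$ has a score greater than its value. Introduce variables $w=(u,u')\in[0,1]^{2rn}$, and define $x=L(w)$ by
\[
x_i=\sum_{d=0}^{r-1}2^d(u_{i,d}+u'_{i,d})-2^{r-1},\qquad i=1,\dots,n.
\]
Let $\cP':=\{w\in[0,1]^{2rn}:L(w)\in\cP\}$, with objective $c^\top L(w)$ less its constant term. Then $L$ maps $\cP'$ onto $\cP$, and $\cP'$ has no integer points. Every BB tree for $\cP$ lifts to one for $\cP'$ by taking preimages.

We claim that a split containing the fiber $\cP'\cap L^{-1}(x)$ of some $x\in\cP$ is the preimage of a split in $\R^n$. Consider two kinds of moves. The first decreases $u'_{i,d}$ by one and increases $u_{i,d}$ by one. The second, for $d\le r-2$, decreases $u_{i,d+1}$ by one and increases both $u_{i,d}$ and $u'_{i,d}$ by one. In each move, the decreased and the increased variables have the same total coefficient $h\le2^{r-1}$ in $x_i$.

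Set the variable to be decreased to $1$, and those to be increased to $0$. The other variables of block $i$ can contribute any amount in $[0,2^{r+1}-2-2h]$. They must contribute $x_i+2^{r-1}-h$, which lies in this interval. So the fiber contains two points that differ by the given move, and the direction $\pi$ of the split is orthogonal to that move. It follows that the coefficients of $u_{i,d}$ and $u'_{i,d}$ in $\pi$ both equal $2^d$ times the coefficient of $u_{i,0}$. This proves the claim.

A split whose score exceeds the value of a lifted node contains the fiber of an optimal point. By the claim and induction on the depth, the strong branching trees of $\cP'$ are exactly the lifts of those of $\cP$. They are incompressible by Proposition~\ref{prop:basic}. For part~1, apply this to~\eqref{eq:example} with $N=2^r-2$. For part~2, take $r=2$ and translate the instances of Theorem~\ref{th:plane} by $(1,1)$.
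\end{proof}

\section{Conclusion \& Future Work}

An exact search over all general disjunctions, used both to build a tree and to compress it, can leave exponentially many nodes in dimension three where seven suffice. Allowing $k$ branchings per step does not remove the failure in dimension $k+2$. A guarantee for compression must therefore restrict the instances or use operations of another kind.

Three questions remain. First, Theorem~\ref{th:main} and Proposition~\ref{prop:basic} determine the order of the worst-case depth for $n\ge3$ when every branching improves the bound. Is the \emph{size} of such a tree polynomial in $\Gamma$ for fixed $n$? Second, what is the least $k$ for which $k$-lookahead builds trees of bounded size in dimension $n$? We have shown that it exceeds $n-2$. Third, does an analogue of Theorem~\ref{th:main} hold when lookahead is measured by depth instead of by the number of branchings?

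\begin{thebibliography}{99}

\bibitem{BCDJ}
A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

\bibitem{BCDJplane}
A. Basu, M. Conforti, M. Di Summa, H. Jiang. Split cuts in the plane. arXiv:2003.05022.

\bibitem{BKNV}
L. Bordeaux, G. Katsirelos, N. Narodytska, M. Y. Vardi. The complexity of integer bound propagation. \emph{Journal of Artificial Intelligence Research} 40 (2011).

\bibitem{CB}
H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

\bibitem{DT}
D. Dadush, S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124.

\bibitem{DDM}
S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

\bibitem{DDMS}
S. S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754.

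\bibitem{GL}
W. Glankwamdee, J. Linderoth. Lookahead branching for mixed integer programming. Technical Report 06T-004, Lehigh University, 2006.

\bibitem{GP}
M. Gl\"aser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

\bibitem{Hurkens}
C. A. J. Hurkens. Blowing up convex sets in the plane. \emph{Linear Algebra and its Applications} 134 (1990).

\bibitem{KW}
V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Mathematical Programming} 154 (2015).

\bibitem{Khinchin}
A. Ya. Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{Lenstra}
H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8 (1983).

\bibitem{MR09}
A. Mahajan, T. K. Ralphs. Experiments with branching using general disjunctions. In \emph{Operations Research and Cyber-Infrastructure}, Springer, 2009.

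\bibitem{MR10}
A. Mahajan, T. K. Ralphs. On the complexity of selecting disjunctions in integer programming. \emph{SIAM Journal on Optimization} 20 (2010).

\bibitem{MPX}
G. Mu\~noz, J. Paat, \'A. S. Xavier. Compressing branch-and-bound trees. arXiv:2211.02727. Short version in IPCO 2023.

\end{thebibliography}

\end{document}
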